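# Exact Inference after Ridge Screening without Splitting the Sample: A Closed-Form Pivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ exceeds the sample size $n$, iterated bias-correction of the ridge estimator converges to a vector $w$ that fits the data exactly, and ridge screening keeps its largest coordinates. Because $w$ and the design determine the response, it seems that nothing can be left for inference once $w$ has been inspected. We show that under a random design a great deal is left. We find the exact law of the data given $w$, and use it to show that the usual refit can be inconsistent even when screening keeps every relevant covariate. For Gaussian covariates with known covariance, we then give a closed-form pivot that is exactly uniform given $w$ whenever the selected model contains the true one. It is valid for every selection rule based on $w$ and every error density, and it needs no held-out data or added noise. For Gaussian errors we obtain a sharp bound on the remaining information, which the pivot attains when $o(n)$ covariates are kept. For a coefficient that $w$ estimates with small error, the remaining fraction is $r/(r+\sigma^2)$, where $r$ is the excess prediction risk of $w$ and $\sigma^2$ is the error variance.

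> "… a quiet scandal in the statistical community."
> —Leo Breiman (1992), on inference that ignores model selection

## 1. Introduction

A common way to analyse a regression with $p>n$ is to screen the covariates and then fit the retained ones (Fan and Lv, 2008). Gao and Tsay (2024) build both steps on ridge regression. They correct its bias repeatedly and show that one component, the projection of the coefficient vector on the null space of the design, cannot be corrected in this way. Their ridge-screening (RS) method keeps the largest coordinates of the de-biased estimator and repeats the correction in the reduced model. Inference then proceeds as if that model had been chosen in advance.

This procedure raises a question: *how much of the sample has the de-biased estimator used up?* For a fixed design $X$ it has used everything, since the fully corrected estimator $w$ satisfies $y=Xw$. We ask the question for a random design. We want confidence statements that hold conditionally on the whole of $w$, and hence after any use of $w$, formal or informal, to choose a model and a target.

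Existing methods of post-selection inference do not give such statements. The polyhedral method (Lee et al., 2016) requires Gaussian errors and a known selection rule of a special form. Its intervals can have infinite expected length (Kivaranovic and Leeb, 2021). For the Lasso with $p\asymp n$, they are typically longer than unadjusted intervals by a factor of order $\sqrt n$ (Ota, 2026). Simultaneous intervals (Berk et al., 2013) allow arbitrary rules, but are unconditional and widen with the number of candidate models.

Conditional validity under arbitrary rules is obtained by holding out data (Rinaldo et al., 2019) or by adding noise before selection (Tian and Taylor, 2018; García Rasines and Young, 2023). Panigrahi et al. (2024) and Perry et al. (2026) give recent refinements of randomisation. Neither device is available after $w$ has been computed from the full sample and seen. For inference conditional on selection with a random design, García Rasines and Young (2025, Section 3) name data splitting as the only viable proposal known to them.

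This paper makes four contributions. First, we derive the exact law of the data given $w$. Under Gaussian errors it is that of $n-1$ Gaussian observations weighted by a determinant, together with one observation proportional to $w$. Second, we show that the RS refit can retain a fixed fraction of the uncorrectable bias, so that the coverage of its intervals tends to zero. Third, we construct an exact conditional pivot that needs no knowledge of the error law. Fourth, we bound the power of all conditionally valid tests. For $p\asymp n$ our intervals have length of order $n^{-1/2}$, and the constant is optimal when $o(n)$ covariates are kept. We assume that the covariate law is known and, like Gao and Tsay, that the selected model contains the true one. We prove that neither assumption can simply be dropped.

Several ingredients are borrowed. Screening with $w$ is the HOLP method of Wang and Leng (2016). The risk and marginal distribution of $w$ are studied by Hastie et al. (2022) and Han and Xu (2023). Over-fitting after screening is documented by Fan et al. (2012) and Wang et al. (2020). Our test is a conditional randomisation test (Candès et al., 2018) with a linear statistic, as in Liu et al. (2022). The new step is to resample the design and the response together, in a direction that leaves both $w$ and the errors unchanged.

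The closest conditional density we know is that of Barber and Janson (2022), who condition on a randomly perturbed estimator. Determinant-weighted designs serve as approximations in Dereziński et al. (2020), whereas here one arises exactly. Our efficient statistic is modelled on limited-information maximum likelihood (Anderson and Rubin, 1949) and its score test (Kleibergen, 2002). The notion of leftover information is due to Fithian et al. (2014).

Section 2 presents the methodology and theory, Section 3 evaluates the results for isotropic covariates, and Section 4 concludes. The proofs are in the Supplementary Material.

**Notation:** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The lower $\alpha$-quantile of $\chi^2_k$ is $\chi^2_k(\alpha)$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

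## 2. Models and Methodology

### 2.1 High-dimensional Linear Regression and Ridge Screening

Let $y=X\beta+\varepsilon$, where $X$ is $n\times p$ with $p>n$. Write $S=\{j:\beta_j\ne0\}$.

**Assumption 1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite. The error vector is independent of $X$ and has an unknown Lebesgue density $f_\varepsilon$ on $\mathbb R^n$.

The errors may thus be dependent and need not have moments. We use the next assumption to study bias, length and power. It is not needed for validity.

**Assumption 2.** $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$ unknown.

For $\lambda>0$, the de-biased ridge estimator after $k$ corrections is
$$\hat\beta_{c,k}(\lambda)=\sum_{j=0}^k\lambda^j(X'X+\lambda I_p)^{-j-1}X'y .$$
As in Gao and Tsay's theory, we let $k\to\infty$ first. Summing the geometric series gives
$$\hat\beta_{c,k}(\lambda)\to w=X'h,\qquad h=(XX')^{-1}y=\lambda^{-1}\sum_{k\ge0}\{y-X\hat\beta_{c,k}(\lambda)\}.$$
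The output of the first stage is the pair $(w,h)$: the estimate and the scaled sum of the residuals. Let the columns of $U_2$ be an orthonormal basis of the null space of $X$. The uncorrectable bias is $U_2U_2'\beta$.

A *selection rule* is any measurable map from $(w,h)$ to a set $M\subset\{1,\dots,p\}$ of size $m$, with $1\le m\le n-2$. The RS rule takes the $m$ largest $|w_j|$. Since $w$ has a density by Theorem 1 below, the $m$ largest coordinates of $|\hat\beta_{c,k}(\lambda)|$ almost surely give the same set for all large $k$.

### 2.2 The Data Given the De-biased Estimator

Put $N=n-1$. Let $R_h$ be an $n\times N$ matrix, chosen measurably in $h$, whose columns form an orthonormal basis of $h^\perp$. Define
$$Z=R_h'X,\qquad B=I_p-\frac{ww'}{\|w\|^2},\qquad G=ZBZ',\qquad \delta=w-\beta .$$
The triple $(h,w,Z)$ is equivalent to the data, because
$$X=\frac{hw'}{\|h\|^2}+R_hZ,\qquad y=Xw. \tag{1}$$

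**Theorem 1.** *Let Assumption 1 hold, and let $f_X$ be the density of $X$.*

*(i) With $X$ given by (1), the density of $(h,w,Z)$ is*
$$\|w\|^2\,\|h\|^{-p-2}\,\det(G)\,f_X(X)\,f_\varepsilon(X\delta).$$

*(ii) Let Assumption 2 hold as well, and put $\Omega=\Sigma^{-1}+\delta\delta'/\sigma^2$. Given $w$, the variables $h$ and $Z$ are independent, $w'\Omega w/\|h\|^2\sim\chi^2_{p-n+2}$, and $Z$ has density proportional to*
$$\det(G)\exp\{-\tfrac12\operatorname{tr}(Z\Omega Z')\}. \tag{2}$$

**Remark 1.** Apart from the determinant, the rows of $Z$ are a sample from the population conditioned on the event $y_i=x_i'w$. This conditioning reduces the variance in the direction of the error $\delta$. When $\Sigma$ is known, the reduction can be detected, and it carries information about $\beta$. All conditional statements below refer to the conditional laws given by Theorem 1.

### 2.3 Bias after Screening

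Bias-correction in the reduced model converges to the least-squares refit $\hat\beta^{RS}=(X_M'X_M)^{-1}X_M'y$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\Sigma=I_p$, and let $\sigma$, $S\neq\emptyset$ and $\beta_S$ be fixed. Suppose that $p/n\to\gamma\in(1,\infty)$, and that $M$ is chosen by RS with $m/p\to\pi\in(0,1/\gamma)$. Put $q=\pi+2z_{\pi/2}\phi(z_{\pi/2})$ and*
$$\nu_0^2=\frac{\gamma-1}{\gamma^2}\|\beta\|^2+\frac{\sigma^2}{\gamma-1},\qquad \psi=\sigma^2\,\frac{q-\pi}{1-\pi}.$$
*Then $P(S\subset M)\to1$, and for every $j\in S$,*
$$\hat\beta^{RS}_j\to_p\ \beta_j-\frac{\psi}{\psi+(1-q)\nu_0^2}\Big(1-\frac1\gamma\Big)\beta_j . \tag{3}$$
*The coverage of the usual least-squares interval for $\beta_j$ tends to zero.*

**Remark 2.** The quantity $(1-1/\gamma)\beta_j$ is the limit of $(U_2U_2'\beta)_j$. The falsely selected covariates therefore pass a fixed share of the uncorrectable bias to the refit. Consequently, Theorem 6(ii) of Gao and Tsay (2024), whose proof treats $M$ as non-random, fails for the choice $m\asymp n$ suggested in their Remark 4.

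### 2.4 Inference

Let $J$ consist of the columns of $I_p$ indexed by $M$, and put $\Sigma_M=J'\Sigma J$. Define
$$\bar w=\Sigma_M^{-1}J'\Sigma w,\qquad u=w-J\bar w,\qquad \nu^2=u'\Sigma u .$$
For a new covariate vector $x$, $\nu^2$ is the variance of $x'w$ that the selected covariates do not explain. It is positive almost surely, because $w$ has no zero coordinates. Set
$$\Gamma=[\,J\Sigma_M^{-1/2},\ u/\nu\,],\qquad Y=Z\Gamma,\qquad d(b)=\begin{pmatrix}\Sigma_M^{1/2}(\bar w-b)\\ \nu\end{pmatrix},\quad b\in\mathbb R^m .$$
Then $\Gamma'\Sigma\Gamma=I_{m+1}$, $\Gamma d(b)=w-Jb$, and $Yd(b)=R_h'(y-X_Mb)$.

The target is $\theta=a'\beta_M$. The contrast $a$ may depend on $(w,h)$, and is scaled so that $a'\Sigma_M^{-1}a=1$. Write $\bar\theta=a'\bar w$. For a hypothesised value $t$, define
$$\kappa(t)=\Big\{1+\frac{(t-\bar\theta)^2}{\nu^2}\Big\}^{1/2},\qquad g_t=\frac1{\kappa(t)}\begin{pmatrix}\Sigma_M^{-1/2}a\\ (t-\bar\theta)/\nu\end{pmatrix},\qquad c_t=\Sigma\Gamma g_t .$$
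The unit vector $g_t$ satisfies
$$g_t'd(b)=(t-a'b)/\kappa(t). \tag{4}$$

The idea of the test is as follows. If $S\subset M$ and $t=\theta$, then (4) gives $c_t'\delta=0$. Adding multiples of $c_t'$ to the rows of $Z$ then changes the data in (1), but leaves $w$, $h$ and $\varepsilon=X\delta$ as they were. The law of the data in these directions cannot involve $f_\varepsilon$ or any unknown coefficient.

We correlate the free column $Yg_t$ with an estimated residual. For a vector $v_t\perp g_t$, put
$$e_t=Yv_t/\|Yv_t\|,\qquad T(t)=e_t'Yg_t .$$
We consider two choices of $v_t$.

- **Least-squares version.** Take $v_t=d(b)$, where $b$ minimises $\|Yd(b)\|$ subject to $a'b=t$.
- **Eigenvector version.** Let $v_t$ minimise $\|Yv\|$ over unit vectors $v\perp g_t$, with its last coordinate non-negative.

Dropping the argument $t$, define
$$\omega_1=e'G^{-1}ZBc,\qquad \omega_2=\omega_1^2+\|U_2'c\|^2\,e'G^{-1}e,$$
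$$F=\Phi(T)+\phi(T)\,\frac{\omega_2T-2\omega_1}{1-2\omega_1T+\omega_2(1+T^2)}. \tag{5}$$
We also need $H(t)=\|\Pi Yg_t\|^2$. Here $\Pi$ projects on the orthogonal complement of $\{ZJb:a'b=0\}$ in $\mathbb R^N$, and has rank $n-m$ almost surely.

**Theorem 3.** *Let Assumption 1 hold. For any selection rule, any contrast and either version of $T$, the following hold almost surely on $\{S\subset M\}$.*

*(i) Given $(w,h)$, the variable $F(\theta)$ is uniform on $(0,1)$.*

*(ii) $P\{H(\theta)<\chi^2_{n-m}(\alpha_0)\mid w,h\}\le\alpha_0$ for every $\alpha_0\in[0,1)$.*

*(iii) $\sup_t|F(t)-\Phi\{T(t)\}|\le C\{\|\Sigma\|/\lambda_{\min}(G)\}^{1/2}$, where $C$ is universal.*

**Remark 3.** (i) The selection rule need not be known to the person who computes (5).

(ii) The proof uses $S\subset M$ only through $c_\theta'\delta=0$. In general, let $\theta^M=a'\Sigma_M^{-1}J'\Sigma\beta$ be the population projection parameter, and let $x=u'\Sigma\beta/\nu^2$. If $x\ne1$, then $c_t'\delta=0$ at
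$$t=\theta^M+\frac{x}{1-x}(\theta^M-\bar\theta),$$
and the pivot is exact at this value. Since $|x|\le\min_b\|\Sigma^{1/2}(\beta-Jb)\|/\nu$, a small omitted signal moves the target only slightly.

### 2.5 Construction of Confidence Intervals

Our confidence set is
$$\mathcal C=\{t:\ \alpha/2\le F(t)\le1-\alpha/2,\ \ H(t)\ge\chi^2_{n-m}(\alpha_0)\}.$$
By Theorem 3, its conditional coverage on $\{S\subset M\}$ lies in $[1-\alpha-\alpha_0,\,1-\alpha]$, and is exact when $\alpha_0=0$. Like Kleibergen's statistic, $T$ can have a spurious zero far from $\theta$. The condition on $H$ removes it.

From now on, limits are taken conditionally on $(w,h)$, along any sequence of values that satisfies the next assumption. Define
$$r=\delta'\Sigma\delta,\qquad \rho=\frac{r}{r+\sigma^2}.$$

**Assumption 3.** $S\subset M$, and there is a constant $K>1$ such that $p\ge(1+1/K)n$ and $m\le(1-1/K)n$. The eigenvalues of $\Sigma$ and the numbers $\sigma^2$ and $r$ lie in $[1/K,K]$.

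No upper bound on $p$ is imposed, and $|S|$ may be proportional to $n$.

**Theorem 4.** *Let Assumptions 1–3 hold, with $\nu^2\ge1/K$ and $\alpha_0=1/n$. Consider either of the following cases.*

*(i) The eigenvector version is used, $m=o(n)$, and $s_n^2=\dfrac{\sigma^2\kappa(\theta)^2}{n\rho}$.*

*(ii) The least-squares version is used, and $s_n^2=\dfrac{\sigma^2\{\kappa(\theta)^2+\sigma^2/\nu^2\}}{n-m}$.*

*Then there is an estimator $\hat\theta$ with $(\hat\theta-\theta)/s_n\to_dN(0,1)$ such that, for every $\epsilon>0$, with probability tending to one,*
$$\{t:|t-\hat\theta|\le(z_{\alpha/2}-\epsilon)s_n\}\ \subset\ \mathcal C\ \subset\ \{t:|t-\hat\theta|\le(z_{\alpha/2}+\epsilon)s_n\}.$$

**Remark 4.** In case (i), $\hat\theta=a'\hat b$, where $\hat b$ minimises
$$\frac{\|R_h'(y-X_Mb)\|^2}{(w-Jb)'\Sigma(w-Jb)} .$$
Least squares is pulled towards $w$, as Theorem 2 shows. The denominator offsets this pull.

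### 2.6 Bias-Information Trade-off

We next ask whether another conditionally valid method could do better.

**Theorem 5.** *Let Assumptions 1–3 hold, and let $t=t_n$ satisfy $\sqrt{n\rho}\,(\theta-t)/\{\sigma\kappa(t)\}\to\tau\in(0,\infty)$.*

*(i) Suppose that a test has conditional size at most $\alpha$ for every $\sigma>0$ and every coefficient vector $Jb$ with $a'b=t$. Then its conditional power is at most $\Phi(\tau-z_\alpha)+o(1)$.*

*(ii) If $m=o(n)$, the eigenvector version satisfies $|T(t)|\to_d|N(\tau,1)|$. If also $\nu^2\ge1/K$, then $T(t)\to_dN(\tau,1)$, and the test that rejects when $F(t)>1-\alpha$ attains the bound in (i).*

**Remark 5.** (i) Let $\nu^2\ge1/K$, and take $s_n$ from Theorem 4(i). By Theorem 5, a lower confidence bound with conditional error at most $\alpha/2$ exceeds $\theta-\tau s_n$ with probability at most $\Phi(\tau-z_{\alpha/2})+o(1)$. Replacing $a$ by $-a$ gives the corresponding statement for upper bounds. Both endpoints in Theorem 4(i) attain this limit.

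(ii) If a model with $m=o(n)$ were fixed in advance, least squares would have asymptotic variance $\sigma^2/n$. The fraction of the information that survives disclosure of $(w,h)$ is therefore
$$\frac1{\kappa(\theta)^2}\cdot\frac{r}{r+\sigma^2}.$$
The first factor is close to one when $|\bar\theta-\theta|$ is small relative to $\nu$. The second increases with the error of $w$. That error, which includes the uncorrectable bias, does the work that added noise does in randomised selection.

The last theorem concerns the two main assumptions. In it, the contrast $a$ is held fixed as the parameters vary.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\mathcal I$ be an interval for $a'\beta_M$.*

*(i) Suppose that $\mathcal I$ has conditional coverage at least $1-\alpha$ for all $\beta\in\mathbb R^p$ and $\sigma>0$, whether or not $S\subset M$. Whenever $a'\delta_M\neq0$, it is unbounded with conditional probability at least $1-\alpha$.*

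*(ii) Suppose instead that it has this coverage whenever $S\subset M$, for every covariance matrix within operator-norm distance $\epsilon\le1$ of $\Sigma$. Under Assumption 3, its length is at least $c_0\epsilon$ with conditional probability at least $1-2\alpha$, where $c_0$ depends only on $K$.*

## 3. An Isotropic Example

Take the setting of Theorem 2. Its proof gives
$$r\to_p\Big(1-\frac1\gamma\Big)\|\beta\|^2+\frac{\sigma^2}{\gamma-1},\qquad \nu^2\to_p(1-q)\nu_0^2 .$$
The same limits hold, with $q=0$, if $|S|\le m=o(n)$. Hence Assumption 3 and the condition on $\nu$ hold with probability tending to one. For a falsely selected coefficient, $\kappa(\theta)\to_p1$. The limit of $\rho$ is at least $\max\{1/\gamma,\ 1-\sigma/(2\|\beta\|)\}$, where the second bound follows from the inequality of arithmetic and geometric means.

Table 1 evaluates the limiting formulas; it does not report simulations. The last column concerns a falsely selected coefficient. It compares the interval of Theorem 4(ii) with the least-squares interval in a correct model of the same size fixed in advance.

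**Table 1.** Limiting relative bias of the refit, the factor $\rho$, and relative interval length.

| $\gamma$ | $\pi$ | $\lVert\beta\rVert^2/\sigma^2$ | Relative bias in (3) | $\rho$ | Length ratio |
|---|---|---|---|---|---|
| 1.1 | 1/7 | 130 | 0.4% | 0.96 | 1.05 |
| 2 | 1/20 | 4 | 7% | 0.75 | 1.30 |
| 2 | 1/4 | 1 | 32% | 0.60 | 1.97 |

The first row approximates Example 2 of Gao and Tsay (2024) at $(p,n)=(220,200)$, where 30 of the 210 irrelevant covariates are kept. The bias is very small there, which is consistent with their favourable simulations. Exact inference costs about five per cent in length.

Now let $p/n\to\infty$, with $\|\beta\|$ and $\sigma$ fixed. The calculation in Step 1 of the proof of Theorem 2 shows that $\|w\|^2$ is of order $n/p$ and that $w'\beta=O_p(n/p)$. The part of $w$ orthogonal to $\beta$ is uniformly oriented, so any $n$ coordinates carry a vanishing share of $\|w\|^2$. Thus $\kappa(0)\to_p1$ and $\rho\to_p\|\beta\|^2/(\|\beta\|^2+\sigma^2)$. By Theorem 5(ii), when $S\subset M$ and $m=o(n)$, the two-sided test of $\theta=0$ keeps a fraction of the information equal to the population $R^2$, however large $p$ is.

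## 4. Conclusion

The fully de-biased ridge estimator reproduces the response, yet under a known random design it does not exhaust the sample. The conditional law of the data explains why refitting after ridge screening inherits part of the uncorrectable bias. It also gives an exact pivot after any selection based on that estimator, and a sharp bound on the remaining information. Two questions are left open. When $m$ is proportional to $n$, our intervals have the optimal rate, but we have not determined the optimal constant. Also, our exact results concern the limit of the bias-correction iteration, and we have not treated conditioning on an early-stopped iterate.

---

# Supplementary Material

## A. Proofs of the Theorems

We use two standard facts.

**(F1)** If $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).

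**(F2)** Let $W$ be an $l\times l$ Wishart matrix with $k\ge l$ degrees of freedom and scale $\Psi$. For fixed $x\neq0$, we have $x'\Psi^{-1}x/x'W^{-1}x\sim\chi^2_{k-l+1}$. The Schur complement of a $j\times j$ principal block is Wishart with $k-j$ degrees of freedom, and its scale is the corresponding Schur complement of $\Psi$ (Muirhead, 1982, Theorems 3.2.10 and 3.2.12).

**Proof of Theorem 1.** The density of $(X,y)$ is $f_X(X)f_\varepsilon(y-X\beta)$. For $X$ of full row rank, the linear substitution $y=XX'h$ shows that $(X,h)$ has density
$$f_X(X)\,f_\varepsilon\{X(X'h-\beta)\}\det(XX').$$
Fix $h\ne0$. The matrix $O=[h/\|h\|,R_h]$ is orthogonal, and $O'X$ has first row $w'/\|h\|$ and remaining rows $Z$. Hence $dX=\|h\|^{-p}\,dw\,dZ$. Taking a Schur complement gives $\det(XX')=\|w\|^2\|h\|^{-2}\det G$. This proves (i).

Under Assumption 2, $f_X(X)f_\varepsilon(X\delta)$ is proportional to $\exp\{-\operatorname{tr}(X\Omega X')/2\}$, and
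$$\operatorname{tr}(X\Omega X')=w'\Omega w/\|h\|^2+\operatorname{tr}(Z\Omega Z').$$
The density therefore factorises given $w$, which gives independence and (2). In polar coordinates, $x=1/\|h\|$ has conditional density proportional to $x^{p-n+1}\exp(-x^2w'\Omega w/2)$. This is the stated chi-squared law. $\square$

In the rest of this section, $P$ denotes the law (2), and $Q$ denotes the law under which the rows of $Z$ are independent $N(0,\Omega^{-1})$. Thus $dP/dQ=\det G/E_Q\det G$, and
$$\Omega^{-1}=\Sigma-\Sigma\delta\delta'\Sigma/(\sigma^2+r).$$
When $S\subset M$, write $d=d(\beta_M)$, so that $\delta=\Gamma d$ and $\|d\|^2=r$. Under $Q$, the rows of $Y$ are then independent $N(0,\Psi)$, with
$$\Psi=I-\rho\,dd'/r,\qquad \Psi^{-1}=I+dd'/\sigma^2. \tag{A.1}$$

**Lemma A.1.** *Suppose that the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and $p\ge(1+1/K)n$. Uniformly in $w\neq0$, $\delta$ and $\sigma$, we have $Q\{\lambda_{\min}(G)\ge c_0n\}\to1$, and $E_Q(dP/dQ)^2\le C$ for all large $n$.*

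*Proof.* Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $B\Omega^{-1}B$. All are at most $K$. On $\{w,\Sigma\delta\}^\perp$ this matrix has the same quadratic form as $\Sigma$, so at least $p-2$ of them are at least $1/K$. Under $Q$, the matrix $G$ is distributed as $\Xi\operatorname{diag}(\mu)\Xi'$, where $\Xi$ is $N\times p$ standard Gaussian. The first claim follows from (F1).

By the Cauchy–Binet formula, $\det G$ is distributed as $\sum_{|I|=N}\mu_I\det(\Xi_I)^2$, where $\mu_I=\prod_{i\in I}\mu_i$. Gram–Schmidt orthogonalisation writes $\det(\Xi_I)^2$ as a product of independent $\chi^2_N,\dots,\chi^2_1$ variables, so its mean is $N!$. If $|I|=|L|=N$ and $|I\setminus L|=k$, orthogonalising the common columns first gives
$$E\{\det(\Xi_I)^2\det(\Xi_L)^2\}=(k!)^2\prod_{j=k+1}^Nj(j+2)=(N!)^2\,\frac{(N+1)(N+2)}{(k+1)(k+2)} .$$
Hence $E_Q(dP/dQ)^2$ is the mean of the last fraction when $I$ and $L$ are drawn independently, with probabilities proportional to $\mu_I$ and $\mu_L$.

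Fix $L$ with $\mu_L>0$. For an index set $V$, let $\mathsf s_k(V)$ be the $k$th elementary symmetric polynomial in $(\mu_i)_{i\in V}$. The total weight of the sets $I$ with $|I\setminus L|=k$ is $A_k=\mathsf s_{N-k}(L)\,\mathsf s_k(L^c)$. Counting the ways to add one index gives
$$(k+1)\,\mathsf s_{k+1}(L^c)\ge K^{-1}(p-N-k-2)\,\mathsf s_k(L^c),$$
$$(N-k)\,\mathsf s_{N-k}(L)\le K(k+1)\,\mathsf s_{N-k-1}(L).$$
Therefore
$$A_{k+1}\ge\frac{(N-k)(p-N-k-2)}{K^2(k+1)^2}\,A_k\ge2A_k\qquad(k\le2k_0),$$
where $k_0=\lfloor c_0n\rfloor$ and $c_0$ is small enough in terms of $K$. The probability that $k\le k_0$ is thus at most $2A_{k_0}/A_{2k_0}\le2^{1-k_0}$. The second moment is at most $(N+2)^2(2^{1-k_0}+k_0^{-2})\le C$. $\square$

By the Cauchy–Schwarz inequality, $P(\mathcal E)\le CQ(\mathcal E)^{1/2}$ for every event $\mathcal E$. Hence every $o_p$ or $O_p$ statement under $Q$ also holds under $P$. We use this repeatedly.

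**Proof of Theorem 2.** *Step 1: the first stage.* Write
$$w=X'(XX')^{-1}X\beta+X'(XX')^{-1}\varepsilon .$$
The squared norm of the first term is $\|\beta\|^2$ times a $\mathrm{Beta}\{n/2,(p-n)/2\}$ variable. By (F2), that of the second tends to $\sigma^2/(\gamma-1)$. The inner product of the second term with the first, or with $\beta$, is $\beta'X'(XX')^{-1}\varepsilon$. This is $O_p(n^{-1/2})$ by (F1). Therefore
$$w'\beta\to_p\frac{\|\beta\|^2}\gamma,\qquad \|w\|^2\to_p\frac{\|\beta\|^2}\gamma+\frac{\sigma^2}{\gamma-1},\qquad w'\delta\to_p\frac{\sigma^2}{\gamma-1}.$$

The law of $w$ is invariant under rotations that fix $\beta$. The part of $w$ orthogonal to $\beta$ is thus uniformly oriented, and its squared norm tends to $\nu_0^2$. Represent its direction by a normalised Gaussian vector. This shows that $w_S\to_p\beta_S/\gamma$ and $\max_{j\notin S}|w_j|\to_p0$, so $P(S\subset M)\to1$. Since $q=\int_{|x|>z_{\pi/2}}x^2\phi(x)\,dx$, the law of large numbers gives $\nu^2=\|w_{M^c}\|^2\to_p(1-q)\nu_0^2$. It now suffices to argue conditionally on any deterministic sequence $w$ with these limits.

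*Step 2: the refit.* Here $d(b)=(w_M'-b',\nu)'$. Put $d_0=d(0)=\Gamma'w$ and
$$W=\Gamma'X'X\Gamma=Y'Y+d_0d_0'/\|h\|^2 .$$
The refit minimises $d(b)'Wd(b)$. If $\ell$ is the last coordinate vector, then
$$d(\hat\beta^{RS})=\nu\,W^{-1}\ell/(\ell'W^{-1}\ell). \tag{A.2}$$

By (F2), polarisation and Lemma A.1,
$$(n-m)\,x_1'(Y'Y)^{-1}x_2=x_1'\Psi^{-1}x_2+o_p(1)$$
for bounded deterministic vectors $x_1,x_2$. Also, $d_0'\Psi^{-1}d_0=w'\Omega w\to\gamma\nu_0^2/(\gamma-1)$. Theorem 1(ii) gives $(p-n)\|h\|^2/w'\Omega w\to_p1$. Hence
$$(n-m)\{\|h\|^2+d_0'(Y'Y)^{-1}d_0\}\to_p\frac{\gamma^2(1-\pi)\nu_0^2}{(\gamma-1)^2}.$$
The Sherman–Morrison formula now yields
$$(n-m)\,x_1'W^{-1}x_2=x_1'\Psi^{-1}x_2-\frac{(\gamma-1)^2(x_1'\Psi^{-1}d_0)(x_2'\Psi^{-1}d_0)}{\gamma^2(1-\pi)\nu_0^2}+o_p(1).$$

By (A.1), $\Psi^{-1}d_0=d_0+(w'\delta/\sigma^2)d$. Its coordinate indexed by $j\in S$ tends to zero, and its last coordinate is $\gamma\nu/(\gamma-1)+o(1)$. It follows that
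$$(n-m)(W^{-1}\ell)_j=\frac{\delta_j\nu}{\sigma^2}+o_p(1),\qquad (n-m)\,\ell'W^{-1}\ell=\frac{\nu^2+\psi}{\sigma^2}+o_p(1).$$
By (A.2), $w_j-\hat\beta_j^{RS}=\delta_j\nu^2/(\nu^2+\psi)+o_p(1)$. Since $\delta_j\to-(1-1/\gamma)\beta_j$, this proves (3).

Finally, $\{(X_M'X_M)^{-1}\}_{jj}\le(W^{-1})_{jj}=O_p(1/n)$, and the residual sum of squares is at most $\|\varepsilon\|^2$ on $\{S\subset M\}$. The usual interval therefore shrinks to a point other than $\beta_j$. $\square$

**Proof of Theorem 3.** Fix $(w,h)$, and write $g=g_\theta$ and $c=c_\theta$. Then $c'\Sigma^{-1}c=1$, and $c'\delta=0$ by (4). Decompose
$$Z=Z^\circ+\zeta c',\qquad \zeta=Z\Sigma^{-1}c=Yg,\qquad Z^\circ\Sigma^{-1}c=0 .$$
This is a linear change of variables, and
$$\operatorname{tr}(Z\Sigma^{-1}Z')=\operatorname{tr}(Z^\circ\Sigma^{-1}Z^{\circ\prime})+\|\zeta\|^2 .$$
The vector $X\delta$ does not depend on $\zeta$. By Theorem 1(i), the density of $\zeta$ given $(w,h,Z^\circ)$ is therefore proportional to
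$$\det(G)\exp(-\|\zeta\|^2/2). \tag{A.3}$$
Since $Z^\circ\Gamma=Y(I-gg')$, both versions of $e=e_\theta$ are functions of $(w,h,Z^\circ)$. So is $\Pi$, because $c'Jb=0$ when $a'b=0$. What follows applies to any unit vector $e$ with this property.

(i) Write $Bc=BZ'x+c^\perp$, where $x=G^{-1}ZBc$. The row space of $X$ is spanned by $w$ and the rows of $ZB$, so $c^\perp=U_2U_2'c$. Replacing $\zeta$ by $\zeta+se$ turns $G$ into
$$(I+sex')\,G\,(I+sxe')+s^2\|c^\perp\|^2ee' .$$
Now $\det(I+sex')=1+s\omega_1$, and $(I+sex')^{-1}e=e/(1+s\omega_1)$. By the matrix determinant lemma, and by continuity where $1+s\omega_1=0$, the determinant of $G$ is multiplied by
$$(1+s\omega_1)^2+s^2\|c^\perp\|^2e'G^{-1}e=1+2\omega_1s+\omega_2s^2 .$$
Condition also on $(I-ee')\zeta$. By (A.3), the conditional distribution function of $e'\zeta$, evaluated at its observed value $T$, is
$$\frac{\int_{-\infty}^T\{1+2\omega_1(s-T)+\omega_2(s-T)^2\}\phi(s)\,ds}{1-2\omega_1T+\omega_2(1+T^2)}.$$
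This equals (5), because
$$\int_{-\infty}^T(s-T)\phi(s)\,ds=-\phi(T)-T\Phi(T),$$
$$\int_{-\infty}^T(s-T)^2\phi(s)\,ds=(1+T^2)\Phi(T)+T\phi(T).$$
The probability integral transform proves (i).

(ii) Every $N\times N$ minor of $Z^\circ B+\zeta c'B$ is affine in $\zeta$. By the Cauchy–Binet formula, $\det G$ is a sum of squares of affine functions of $\zeta$. Integrate $(I-\Pi)\zeta$ out of (A.3), and average over the direction of $\Pi\zeta$. The conditional density of $H$ is then the $\chi^2_{n-m}$ density multiplied by $k_1+k_2H$, with $k_1,k_2\ge0$. It is thus a mixture of $\chi^2_{n-m}$ and $\chi^2_{n-m+2}$, which proves (ii).

(iii) For any $t$, the Cauchy–Schwarz inequality gives $\omega_1^2\le(e'G^{-1}e)\|BZ'x\|^2$. Hence
$$\omega_1^2\le\omega_2\le\|c\|^2e'G^{-1}e\le\|\Sigma\|/\lambda_{\min}(G).$$
Put $\epsilon=\omega_2^{1/2}$; we may assume $\epsilon>0$. The denominator in (5) equals $(1-\omega_1T)^2+(\omega_2-\omega_1^2)T^2+\omega_2$. If $|T|\le1/(2\epsilon)$, it is at least $1/4$, and the fraction is at most $10\epsilon$ in absolute value. Otherwise it is at least $\epsilon^2$, and the fraction is at most $5|T|$ in absolute value. In that case $5|T|\phi(T)\le C/|T|\le2C\epsilon$. $\square$

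Under Assumptions 1–3, Theorem 3 and Lemma A.1 give
$$\sup_t|F(t)-\Phi\{T(t)\}|=o_p(1),\qquad T(\theta)\to_dN(0,1). \tag{A.4}$$

**Proof of Theorem 4.** (i) All $o_p(1)$ terms below are uniform over the stated values of $t$.

*Step 1: an expansion of $T$.* Put $v=d/\sqrt r$. Its last coordinate is at least $1/K$, and $\rho$ is bounded away from 0 and 1. By (F1) and Lemma A.1, $\hat\Psi=Y'Y/N$ satisfies $\|\hat\Psi-\Psi\|=o_p(1)$.

Let $1-\hat\rho$ be the smallest eigenvalue of $\hat\Psi$, and let $\hat v$ be a corresponding unit eigenvector with non-negative last coordinate. By (A.1), $\hat\rho=\rho+o_p(1)$ and $\|\hat v-v\|=o_p(1)$. Moreover,
$$\hat\Psi=I-\hat\rho\,\hat v\hat v'+\Delta,\qquad \Delta\hat v=0,\qquad\|\Delta\|=o_p(1).$$
Define $\hat b$ by $\hat v=d(\hat b)/\|d(\hat b)\|$, and put $\hat\theta=a'\hat b$. Then $\|d(\hat b)-d\|=o_p(1)$, so $\hat\theta-\theta=o_p(1)$. By (4),
$$\xi_t:=g_t'\hat v=\frac{t-\hat\theta}{\kappa(t)\,\|d(\hat b)\|}. \tag{A.5}$$

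Write $x^\perp$ for the part of $x$ orthogonal to $\hat v$. Uniformly over unit vectors $x$,
$$x'\hat\Psi x=1-\hat\rho+\{\hat\rho+o_p(1)\}\|x^\perp\|^2 .$$
The minimum of $\|x^\perp\|$ over unit vectors $x\perp g_t$ is $|\xi_t|$. The minimising property of $v_t$ therefore gives $\|v_t^\perp\|=|\xi_t|\{1+o_p(1)\}$. Since $g_t'\hat\Psi v_t=-\hat\rho\,\xi_t\hat v'v_t+g_t'\Delta v_t^\perp$, we obtain, for all $t$,
$$T(t)=-\sqrt N\,\xi_t\,\frac{\rho\,\hat v'v_t+o_p(1)}{\{1-\rho+\rho\xi_t^2+o_p(1)\}^{1/2}},\qquad(\hat v'v_t)^2=1-\xi_t^2+o_p(1). \tag{A.6}$$

*Step 2: distant values are rejected.* The following statements hold simultaneously in $t$, with probability tending to one. If $\xi_t^2\ge1/2$, then
$$H(t)\le Ng_t'\hat\Psi g_t\le N\{1-\rho/2+o_p(1)\}.$$
Since $\chi^2_{n-m}(1/n)=N\{1+o(1)\}$, such values are not in $\mathcal C$.

If $\xi_t^2<1/2$, then (A.6) gives $|T(t)|\ge c_0\sqrt n|\xi_t|$. By (A.4), every $t\in\mathcal C$ therefore has $|\xi_t|\le Cn^{-1/2}$. Now $\kappa(t)\le\kappa(\hat\theta)+|t-\hat\theta|/\nu$ and $\kappa(\theta)^2\le r/\nu^2\le K^2$. So (A.5) gives $|t-\hat\theta|\le Cn^{-1/2}$ for all $t\in\mathcal C$.

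*Step 3: nearby values.* On any shrinking neighbourhood of $\hat\theta$, we have $\xi_t=o_p(1)$. The sign convention then forces $\|v_t-\hat v\|=o_p(1)$. Using $r(1-\rho)=\rho\sigma^2$ in (A.5) and (A.6), we get
$$T(t)=\{1+o_p(1)\}(\hat\theta-t)/s_n . \tag{A.7}$$
Taking $t=\theta$ and applying (A.4) gives $(\hat\theta-\theta)/s_n\to_dN(0,1)$.

It remains to check the condition on $H$. Under $Q$, we have $H(\theta)\sim\chi^2_{n-m}$. For $|t-\hat\theta|\le Cn^{-1/2}$,
$$|H(t)-H(\theta)|\le2\|Y\|^2\|g_t-g_\theta\|=O_p(\sqrt n).$$
Thus $H(t)=n-m+O_p(\sqrt n)$ on this range. On the other hand, $\{n-m-\chi^2_{n-m}(1/n)\}/\sqrt n\to\infty$. With probability tending to one, the condition on $H$ holds throughout the range. The two inclusions follow from (A.4), (A.7) and Step 2.

(ii) Let $V$ be the $(m+1)\times2$ matrix with orthonormal columns $(a'\Sigma_M^{-1/2},0)'$ and $(0,\dots,0,1)'$. Every $g_t$ lies in its range, and $Y$ maps the orthogonal complement of that range onto $\{ZJb:a'b=0\}$. Put $\tilde Y=\Pi YV$. The restricted least-squares residual is $\tilde Y(\bar\theta-t,\nu)'$.

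Hence $T(t)$ is the eigenvector statistic computed from the two-column matrix $\tilde Y$ and the unit vector $V'g_t$. Also, $H(t)=\|\tilde YV'g_t\|^2$. By (F2) and (A.1), under $Q$ the matrix $\tilde Y'\tilde Y$ is Wishart with $n-m$ degrees of freedom and scale
$$(I_2+\tilde d\tilde d'/\sigma^2)^{-1},\qquad \tilde d=V'd=(\bar\theta-\theta,\nu)'.$$
Steps 1–3 now apply with $n-m$ in place of $N$, and with $\|\tilde d\|^2=\nu^2\kappa(\theta)^2$ in place of $r$. This gives the stated $s_n$. $\square$

**Proof of Theorem 5.** For $x\in\mathbb R^{m+1}$, let $P_x$ and $Q_x$ be the laws $P$ and $Q$ with $\Omega=\Sigma^{-1}+\Gamma xx'\Gamma'$. The true law is $P_\eta$, where $\eta=d/\sigma$. Write $g=g_t$ and $\zeta=Yg$.

By (4), the null laws are the $P_x$ for which $x\perp g$ and the last coordinate of $x$ is positive. We have $P_{-x}=P_x$, and $P_x$ is continuous in total variation. The size constraint therefore holds for every $x\perp g$.

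Put $\epsilon=-g'\eta=(\theta-t)/\{\sigma\kappa(t)\}$ and $\eta_0=\eta+\epsilon g$. Then $\eta_0\perp g$ and $\epsilon\sqrt{n\rho}\to\tau$. The determinant cancels in the likelihood ratio $\Lambda=dP_\eta/dP_{\eta_0}$, so $\Lambda=L/E_{P_{\eta_0}}L$ with
$$L=\exp\{\epsilon\,\zeta'Y\eta_0-\epsilon^2(\|\zeta\|^2-N)/2\}.$$

Under $Q_{\eta_0}$, the vector $\zeta$ is standard normal and independent of $Y(I-gg')$. Also, $Y\eta_0\sim N(0,\rho_0I_N)$, where $\rho_0=\|\eta_0\|^2/(1+\|\eta_0\|^2)=\rho+o(1)$. Let $e_0=Y\eta_0/\|Y\eta_0\|$ and $T_0=e_0'\zeta$. The proof of Theorem 3 applies to $e_0$. Together with Lemma A.1, it shows that under $P_{\eta_0}$,
$$T_0\to_dN(0,1),\qquad \log L=\tau T_0+o_p(1).$$
By Lemma A.1 again,
$$E_{P_{\eta_0}}L^2\le C(E_{Q_{\eta_0}}L^4)^{1/2}\le Ce^{N\epsilon^2}(1-16\epsilon^2\rho_0)^{-N/4}=O(1).$$
Hence $E_{P_{\eta_0}}L\to e^{\tau^2/2}$. It follows that $\Lambda$ is bounded in $L^2(P_{\eta_0})$, and that
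$$\Lambda=\exp(\tau T_0-\tau^2/2)+o_p(1). \tag{A.8}$$

(i) Take $k=\exp(\tau z_\alpha-\tau^2/2)$. A test of size at most $\alpha$ under $P_{\eta_0}$ has power at most $k\alpha+E_{P_{\eta_0}}(\Lambda-k)_+$. By (A.8) and uniform integrability, this tends to $\Phi(\tau-z_\alpha)$.

(ii) Under $Q_{\eta_0}$, (F1) and $m=o(n)$ give $v_t=\pm\eta_0/\|\eta_0\|+o_p(1)$ in norm, and hence $e_t=\pm e_0+o_p(1)$ in norm. If $\nu^2\ge1/K$, the sign is positive with probability tending to one. Since $\zeta$ is independent of $e_t$ and $e_0$, we have $T(t)=\pm T_0+o_p(1)$.

This relation passes to $P_{\eta_0}$ by Lemma A.1, and to $P_\eta$ by the bound on $\Lambda$. By (A.8) and Le Cam's third lemma, $T_0\to_dN(\tau,1)$ under $P_\eta$. The statement about $F$ follows from the first part of (A.4). $\square$

**Proof of Theorem 6.** By Theorem 1(ii), the law of the data given $(w,h)$ depends on $(\beta,\sigma,\Sigma)$ only through $\Omega$.

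(i) The parameters $(w-k\delta,k\sigma,\Sigma)$, for $k=1,2,\dots$, all have the same $\Omega$. Their targets $a'w_M-k\,a'\delta_M$ diverge. Under the common conditional law, $\mathcal I$ contains each target with probability at least $1-\alpha$. By the reverse Fatou lemma, it contains infinitely many of them with probability at least $1-\alpha$.

(ii) For $0<x\le1$, put
$$\beta_1=\beta+xJ\Sigma_M^{-1}a,\qquad \delta_1=w-\beta_1,\qquad \Sigma_1^{-1}=\Omega-\delta_1\delta_1'/\sigma^2 .$$
The vector $\beta_1$ is supported on $M$, and its target is $\theta+x$. Assumption 3 gives $\|\Sigma_1^{-1}-\Sigma^{-1}\|\le Cx$. Take $x=c_0\epsilon$ with $c_0$ small enough. Then $\Sigma_1$ is positive definite and $\|\Sigma_1-\Sigma\|\le\epsilon$. The parameters $(\beta,\sigma,\Sigma)$ and $(\beta_1,\sigma,\Sigma_1)$ have the same $\Omega$. Hence $\mathcal I$ contains both $\theta$ and $\theta+x$ with conditional probability at least $1-2\alpha$. $\square$
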